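# THE PRICE OF AVOIDING COLLISIONS IN MATCHING MARKETS WITH HETEROGENEOUS SWITCHING COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To learn their preferences, $N$ players in a matching market must each try all $K\ge N$ arms. Each player has its own switching costs, and no two players may hold the same arm at once. Doing this in exactly $K$ steps at minimum cost is the Parallel Traveling Salesman Problem (PTSP). Its known approximation guarantee is proportional to the largest ratio between two players' costs, which is unbounded. We show that, under the triangle inequality, no relation between the players' costs is needed. If $N\le(1-\varepsilon)K$, all players can simultaneously pay $O(\varepsilon^{-2}\log(2/\varepsilon))$ times the cost of their own optimal tours, even when costs are asymmetric. For symmetric costs and every $N\le K$, including the full market $N=K$, they can pay $O(\log K)$ times that cost. Both schedules are found in expected polynomial time. They yield stable-regret bounds under individual switching budgets, with every player matched in every round.

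## 1 INTRODUCTION

Participants in two-sided markets often discover their preferences only by being matched. Bandit algorithms for such markets therefore begin with exploration, during which the players rotate through the arms in a common order (Liu et al., 2020; Kong & Li, 2023). The common order prevents collisions. It becomes expensive when changing partners has a cost, because an order that is cheap for one player may be very costly for another.

Anonymous (n.d.) introduced switching costs into this model and isolated the resulting coordination task as PTSP. Every player needs a Hamiltonian circuit of the arms, and the circuits must form the rows of a Latin rectangle. That paper offers two methods. Temporally Partitioned Exploration (TPE) lets one player move at a time, which slows learning by a factor $N$. The Aggregated Cost Heuristic (ACH) falls back on a common order when the individual tours collide. It loses a factor $\gamma$, the largest ratio between two players' costs for the same switch. Remark 4.1 shows that ACH can be $\Omega(K)$ times worse than optimal.

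This leaves a basic question: how much must a player pay for sharing the market with others whose costs are unrelated to its own? We show that it pays little.

- If $N\le(1-\varepsilon)K$, then for any $N$ orders of the arms there is a Latin rectangle whose $i$-th row has $O(\varepsilon^{-2}\log(2/\varepsilon))$ descents in the $i$-th order (Theorem 4.1). For fixed $\varepsilon$, this gives a constant-factor approximation for PTSP, including asymmetric costs.
- For any $K$ orders there is a Latin square whose $i$-th row enters and leaves each prefix of the $i$-th order $O(\log K)$ times (Theorem 5.1). This gives an $O(\log K)$-approximation for symmetric PTSP for all $N\le K$.
- Both bounds hold for each player separately, against the best tour that the player could take alone. The resulting regret bound involves neither $\gamma$ nor an $N$-fold slowdown (Theorem 5.2).

Table 1: Collision-free exploration schedules. Here $\beta$ is the approximation ratio of a single-player TSP solver.

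| Method | Setting | Steps | Cost ratio | Benchmark |
|---|---|---|---|---|
| TPE | $N\le K$, idling allowed | $NK$ | $\beta$ | each player's own optimum |
| ACH | $N\le K$ | $K$ | $\gamma\beta$ | total PTSP optimum |
| Theorem 4.1 | $N\le(1-\varepsilon)K$, directed metrics | $K$ | $O(\beta\varepsilon^{-2}\log(2/\varepsilon))$ | each player's own optimum |
| Theorem 5.1 | $N\le K$, metrics | $K$ | $O(\beta\log K)$ | each player's own optimum |

## 2 RELATED WORK

Single-player bandits with limited switching are usually handled by phases of growing length (Gao et al., 2019). Simchi-Levi & Xu (2023) connect general switching costs to the TSP. Anonymous (n.d.) brings both ideas to matching markets, and its $\gamma\beta$ bound is the only earlier guarantee for PTSP that we know. Theorem 5.2 uses that paper's geometric schedule.

The closest technical work concerns packet routing. If players may wait unmatched at no cost, the theorem of Leighton et al. (1994) already lets them follow their own tours in $O(K)$ steps. PTSP allows exactly $K$ steps, so nobody can wait. Section 4 simulates waiting by postponing selected arms to a second lap. Its random delays at several scales come from Leighton et al., and fixing them one scale at a time through conditional expectations is the method of Rothvoß (2012).

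When $N=K$, every arm must be occupied at every step, so there is no slack to absorb random fluctuations. Section 5 cancels them exactly by flows. Two general ideas behind this are borrowed: setting aside a random part of a structure to repair the rest, as in the absorbing method (Rödl et al., 2006), and preserving all cuts by sampling (Karger, 1999).

Routing open shop (Kononov, 2015) also combines tours with conflict constraints, but uses one common metric and minimizes makespan. Mirzavaziri & Yaqubi (2026) study ascents in Latin squares with respect to one common order.

## 3 PRELIMINARIES

There are $N$ players and a set $\mathcal K$ of $K\ge\max\{N,2\}$ arms. Player $i$ pays $c_i(a,a')>0$ to move from $a$ to a different arm $a'$, and pays nothing to stay. Each $c_i$ satisfies the triangle inequality. We assume symmetry only where we say so.

Identify $\mathbb Z_K$ with $\{0,\dots,K-1\}$. A *circuit* is a bijection $\tau:\mathbb Z_K\to\mathcal K$. Its cost to player $i$ is
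$$C_i(\tau)=\sum_{t\in\mathbb Z_K}c_i(\tau(t),\tau(t+1)),$$
and we write $H_i=\min_\tau C_i(\tau)$. Circuits $\tau_1,\dots,\tau_N$ are *feasible* if $\tau_i(t)\ne\tau_{i'}(t)$ for all $t$ and all $i\ne i'$. PTSP minimizes $\sum_iC_i(\tau_i)$ over feasible circuits. Its optimum satisfies $\mathrm{OPT}_{\rm par}\ge\sum_iH_i$.

Our algorithms see only a *reference circuit* $\sigma_i$ for each player. The *position* of arm $a$ for player $i$ is $\sigma_i^{-1}(a)$.

**Definition 1 (Descents and Crossings).** The number $\mathrm{des}_i(\tau)$ counts the $t\in\mathbb Z_K$ for which $\tau(t+1)$ has a smaller position than $\tau(t)$. The number $\mathrm{cr}_i(\tau)$ is the maximum, over prefixes $P=\sigma_i(\{0,\dots,k\})$, of the number of $t\in\mathbb Z_K$ for which exactly one of $\tau(t),\tau(t+1)$ lies in $P$.

**Lemma 3.1.** *Every circuit satisfies $C_i(\tau)\le\mathrm{des}_i(\tau)\,C_i(\sigma_i)$. If $c_i$ is symmetric, then also $C_i(\tau)\le\mathrm{cr}_i(\tau)\,C_i(\sigma_i)$.*

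Both constructions first produce circuits that collide, but do not overload any arm over a short interval.

**Definition 2 (Balanced Block).** A *draft* is any family of circuits $\tau_1,\dots,\tau_N$. A *block* is an interval $J\subseteq\{0,\dots,K-1\}$ of steps. It is *balanced* if every arm belongs to at most $|J|$ of the sets $\tau_i(J)$.

**Lemma 3.2.** *Suppose that the steps of a draft are partitioned into balanced blocks of length at most $w$. In polynomial time one can find*

*(a) feasible circuits with $\mathrm{cr}_i(\tau_i')\le(w+1)\,\mathrm{cr}_i(\tau_i)$ for all $i$;*

*(b) feasible circuits with $\mathrm{des}_i(\tau_i'')\le w\,(2\,\mathrm{des}_i(\tau_i)+1)$ for all $i$.*

Throughout, $\Lambda$ is a sufficiently large absolute constant. All proofs are in Appendix A.

## 4 MARKETS WITH SPARE ARMS

Suppose that $N\le(1-\varepsilon)K$ with $0<\varepsilon<1$. Each player will go around its reference circuit twice. Skipping an arm on the first lap advances the rest of that lap by one step, and the arm is collected on the second lap. By varying how often it skips, a player can adjust its timing at every scale without ever needing a third lap.

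Set $m=\lceil4/\varepsilon\rceil$, $G=\lfloor K/m\rfloor$ and $W=\lceil\Lambda\varepsilon^{-2}\log(2/\varepsilon)\rceil$. A *delay function* is a map $d:\{0,\dots,G\}\to\mathbb R$ with $|d(g+1)-d(g)|\le1/2$ and $d(G)=-d(0)$.

**Algorithm 1** Two-Lap Scheduling

1. If $K\le2W$, return any feasible circuits. Otherwise partition the steps into blocks with lengths in $[W,2W]$.
2. Partition the positions into consecutive groups $g=0,\dots,G-1$ with sizes in $[m,2m)$. For each player, choose one *reserve* position in each group, so that each arm is a reserve for at most $\lceil N/m\rceil$ players.
3. Choose offsets $r_i\in\mathbb Z_K$ and delay functions $d_i$ by Lemma A.1.
4. Put $k_i(g)=\lfloor g/2+d_i(g)-d_i(0)\rfloor$. Player $i$ *postpones* its reserve in group $g$ if $k_i(g+1)=k_i(g)+1$.
5. Starting at step $\lfloor r_i-d_i(0)\rfloor$ modulo $K$, player $i$ visits its unpostponed positions in increasing order, and then its postponed positions in increasing order.
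6. Apply Lemma 3.2(b) to this draft.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *Let $N\le(1-\varepsilon)K$. For arbitrary reference circuits, Algorithm 1 runs in expected polynomial time and returns feasible circuits with*
$$\mathrm{des}_i(\tau_i)=O\big(\varepsilon^{-2}\log(2/\varepsilon)\big)\qquad\text{for every player }i.$$

A single player's TSP has a constant-factor approximation even for asymmetric costs (Svensson et al., 2020). With such reference circuits, Lemma 3.1 gives $C_i(\tau_i)=O(\varepsilon^{-2}\log(2/\varepsilon))\,H_i$ for all $i$. Summing over the players gives the same approximation ratio for PTSP.

**Remark 4.1.** A common order cannot give such a bound. Let $K\ge5$ be prime, $\mathcal K=\mathbb Z_K$ and $N=(K-1)/2$. Let $c_i$ be the distance on the cycle $0,i,2i,\dots$, so that $H_i=K$. The optimal circuits are $t\mapsto r\pm it$, and those of two different players always collide. ACH with an exact solver therefore uses a common order. For any $a\ne a'$, the values $c_i(a,a')$ run through $1,\dots,N$. Every common order thus costs $\frac{N+1}{2}\sum_iH_i$, whereas Theorem 4.1 gives $\mathrm{OPT}_{\rm par}=O(\sum_iH_i)$.

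## 5 GENERAL MARKETS

By adding dummy players, we may assume that $N=K$. A balanced block $J$ must now contain every arm exactly $|J|$ times. The block of all steps has this property, and we preserve it under repeated halving. At each scale a random set of players, the *helpers*, cancel the imbalance caused by everyone else. Each player helps at no more than one scale, so its extra cost does not accumulate.

If $K<\Lambda\log K$, any feasible circuits suffice. Otherwise let $h\ge1$ be the largest integer with $K/2^{h-1}\ge\Lambda\log K$. The block of all steps has level $0$. Each block $J$ of level $\ell<h$ splits into two blocks of level $\ell+1$: its first $\lfloor|J|/2\rfloor$ steps $J^-$, and the remainder $J^+$. Put
$$p_\ell=\tfrac14\,2^{-(h-1-\ell)/2}\quad(0\le\ell<h),\qquad\text{so that}\quad\sum_\ell p_\ell<1.$$

To split a helper's list of arms on $J$, first cut it into consecutive groups of four, with the last group of size between four and seven. A split is *even* if it sends $|J^-|$ arms to $J^-$, sends the rest to $J^+$, and sends at least one arm of each group to each side. Even splits exist because there are at most $|J|/4$ groups. The *fold* of a list $y_1,\dots,y_s$ is the cyclic list $y_1,y_3,y_5,\dots,y_6,y_4,y_2$.

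**Algorithm 2** Halving with Helpers

1. Independently for each player, draw a uniform $r_i\in\mathbb Z_K$ and set $\tau_i(t)=\sigma_i(t+r_i)$. Independently draw a level $\lambda_i$, equal to $\ell$ with probability $p_\ell$ and to $\infty$ with the remaining probability.
2. For $\ell=0,\dots,h-1$ and each block $J$ of level $\ell$, let the helpers be $F=\{i:\lambda_i=\ell\}$.
   - By a deterministic flow computation, find even splits for the helpers that make $J^-$ and $J^+$ balanced. If there are none, record a failure and choose even splits by a fixed rule.
   - For each helper and each side, list the assigned arms in their old order and fold the list. Write the fold into that side, starting from an independent, uniformly random entry.
3. If a failure was recorded, restart. Otherwise apply Lemma 3.2(a) to the blocks of level $h$.

The random start makes a former helper's contribution to every later imbalance conditionally unbiased. The fold keeps consecutive arms close in the reference circuit, whichever start is drawn.

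### 5.1 Theoretical Analysis

**Theorem 5.1.** *Let $N\le K$. For arbitrary reference circuits, Algorithm 2 runs in expected polynomial time and returns feasible circuits with*
$$\mathrm{cr}_i(\tau_i)=O(\log K)\qquad\text{for every player }i.$$

For symmetric costs, take the $\sigma_i$ from the algorithm of Christofides (2022). Then $C_i(\tau_i)=O(\log K)\,H_i$ for all $i$, which gives an $O(\log K)$-approximation for PTSP.

**Remark 5.1.** The flow must satisfy a cut condition for each of the $2^K$ sets of arms, in blocks as short as $O(\log K)$. A direct union bound is far too weak. We show instead that any set with small expected cut capacity is, apart from a few arms, a union of a few intervals of one player's reference circuit (Lemma A.4).

### 5.2 Learning under Switching Budgets

In the bandit model, player $i$ receives independent $1$-subgaussian rewards with unknown mean $\mu_{i,a}\in(0,1]$ from arm $a$. Preferences are strict, and those of the arms are known. Let $\Delta$ be the smallest gap between two of any player's top $\min\{N+1,K\}$ means. The regret $Reg_i(T)$ is the expected loss over $T$ rounds relative to the player-optimal stable matching. Player $i$ has a switching budget $S_i$. We assume that a coordinator decides when exploration ends and computes the Gale–Shapley matching offline.

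**Theorem 5.2.** *Take feasible circuits with $C_i(\tau_i)\le\alpha H_i$ for all $i$, and suppose that*
$$q=\min\Big\{\lfloor\log_2T\rfloor,\ \min_i\Big\lfloor\frac{S_i-H_i}{\alpha H_i}\Big\rfloor\Big\}\ge1.$$
*There is a policy that matches every player in every round, never exceeds a budget, and has $Reg_i(T)=O(T^{1/q}K\log T/\Delta^2)$ for every $i$.*

Budgets $S_i=O(\alpha H_i\log T)$ therefore suffice for regret $O(K\log T/\Delta^2)$. One may take $\alpha=O_\varepsilon(1)$ when $N\le(1-\varepsilon)K$, and $\alpha=O(\log K)$ in every market with symmetric costs. The budget that a player needs does not depend on anyone else's costs.

## 6 CONCLUSION

Avoiding collisions costs each player a constant factor when a fixed fraction of the arms is spare. For symmetric costs it never costs more than a logarithmic factor. We have not optimized the constants. We do not know whether the logarithm is necessary when $N=K$, or whether Theorem 5.1 extends to asymmetric costs.

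## REFERENCES

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under double-blind review, n.d.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. *Operations Research Forum*, 3:20, 2022.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24, 1999.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

A. Kononov. $O(\log m)$-approximation for the routing open shop problem. *RAIRO Operations Research*, 49, 2015.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

F. T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in $O$(congestion + dilation) steps. *Combinatorica*, 14, 1994.

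L. Liu, H. Mania, and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28, 2000.

M. Mirzavaziri and D. Yaqubi. Latin Eulerian numbers. arXiv:2609.25100, 2026.

R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57, 2010.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15, 2006.

T. Rothvoß. A simpler proof for $O$(congestion + dilation) packet routing. arXiv:1206.3718, 2012.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. *Management Science*, 69, 2023.

O. Svensson, J. Tarnawski, and L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67, 2020.

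## A PROOF

In Sections A.2 and A.3, the constants hidden by $O(\cdot)$ are absolute and do not depend on $\Lambda$.

### A.1 Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Replace each move of $\tau$ by the forward walk along $\sigma_i$. This does not decrease the cost. The resulting closed walk uses all edges of $\sigma_i$ equally often, and it uses the edge from position $K-1$ to position $0$ once per descent.

For symmetric costs, route each move along the path $\sigma_i(0),\dots,\sigma_i(K-1)$ instead. The edge between positions $k$ and $k+1$ is used once per crossing of the prefix ending at $k$. □

*Proof of Lemma 3.2.* For each block $J$, join player $i$ to the arms in $\tau_i(J)$. This bipartite graph has maximum degree $|J|$. By König's theorem, it has a proper edge coloring whose colors are the steps of $J$. These colorings give feasible circuits with $\tau_i'(J)=\tau_i(J)$ for all $i$ and $J$.

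(a) Fix $i$ and a prefix $P$. Call $J$ mixed if $\tau_i(J)$ meets both $P$ and its complement. A mixed block contains a crossing move of $\tau_i$, and at most $w+1$ moves of $\tau_i'$ touch it. A move that touches no mixed block crosses $P$ in $\tau_i'$ exactly when it does in $\tau_i$.

(b) Reorder the steps in the same way for all players, which preserves feasibility. In pass $k=1,\dots,w$, take the $k$-th step of every block that has one, from left to right. Suppose that consecutive entries of a pass come from blocks $J<J'$. They can form a descent only if $\tau_i$ has a descent within $[\min J,\max J']$. Each descent of $\tau_i$ lies in at most two such intervals per pass. Leaving a pass adds at most one more descent. □

### A.2 Proof of Theorem 4.1

If $K\le2W$, then $\mathrm{des}_i\le2W$ trivially. Assume that $K>2W$.

The reserves exist by integrality of flows. Indeed, spreading each choice uniformly over its group gives each arm a load of at most $N/m$. Also $k_i(0)=0$, and the increments of $k_i$ lie in $\{0,1\}$. Hence $k_i(g)$ counts the reserves postponed before group $g$.

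Give each position $x$ in group $g$ of player $i$ a *token*, with *target*
$$r_i+x-g/2-d_i(g)\in\mathbb R/K\mathbb Z.$$
If $x$ is a reserve, give it a second token, with target
$$r_i+(g-G)/2+d_i(g)\in\mathbb R/K\mathbb Z.$$
These tokens belong to the arm $\sigma_i(x)$.

Write $\rho=\lfloor r_i-d_i(0)\rfloor$. An unpostponed position is visited at step $\rho+x-k_i(g)$ or $\rho+x-k_i(g+1)$, which is within distance $2$ of its first target. A postponed position is visited at step $\rho+K-k_i(G)+k_i(g)$. Since $d_i(G)=-d_i(0)$, this is within distance $2$ of its second target.

Let $\hat J$ be the arc of points within distance $2$ of a block $J$. It has length $|J|+3$. Let $X_{a,J}$ count the tokens of arm $a$ with target in $\hat J$. Arm $a$ is visited at most $X_{a,J}$ times during $J$, so Lemma A.1 makes all blocks balanced. Each circuit of the draft has at most two descents. Lemma 3.2(b) now gives feasible circuits with at most $10W$ descents each. □

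**Lemma A.1.** *In expected polynomial time one can find offsets and delay functions with $X_{a,J}\le|J|$ for all $a$ and $J$.*

*Proof.* **The distribution.** Put $w_j=8^jW$ and $L_j=2^{j+2}w_j$. Let $n$ be the number of $j\ge1$ with $2L_j\le G$.

For each player $i$ and each scale $j\in\{1,\dots,n\}$, let $s=\lfloor G/L_j\rfloor\ge2$. Draw independent uniform integers $Z_0,\dots,Z_{s-1}$ from $[-w_j,w_j]$, and put $Z_s=-Z_0$. Let $d_{i,j}$ equal $Z_k$ at $kL_j$, be linear between these points, and be constant on $[sL_j,G]$. Its slope is at most $2^{-j-1}$ in absolute value, so $d_i=\sum_jd_{i,j}$ is a delay function.

Draw the $r_i$ uniformly and call them the variables of scale $n+1$. All draws are independent.

Each arm has at most $N+\lceil N/m\rceil\le(1-\varepsilon/2)K$ tokens. The uniform offsets and the bound $W\ge16/\varepsilon$ give
$$\mathbb EX_{a,J}\le(1-\varepsilon/2)(|J|+4)\le(1-\varepsilon/4)|J|.$$
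We fix the scales in the order $j=n+1,n,\dots,1$. At scale $j$, we require that no conditional expectation of an $X_{a,J}$ increase by more than $\delta_j|J|$, where $\delta_j=2^{-j}\varepsilon/4$. All these expectations then stay at most $|J|$, which proves the lemma. Suppose that the scales above $j$ have been fixed in this way.

**Probability of a violation.** Given scale $j$, the conditional expectation of $X_{a,J}$ is a sum of independent contributions, one per player. We claim that each is at most $4|J|/w_{j-1}$.

For $j=1$, this holds because a player has at most two tokens of arm $a$. For $j\ge2$, each target contains a variable of scale $j-1$ whose coefficient has absolute value in $[1/2,1]$. Given all other variables, the target has $2w_{j-1}+1$ equally likely values. They are at least $1/2$ apart on the circle, because $2w_{j-1}\le K/2$. At most $4|J|$ of them lie in $\hat J$. Each of the two tokens therefore contributes at most $2|J|/w_{j-1}$, as claimed.

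By Lemma B.1, the requirement for $(a,J)$ fails with probability at most
$$\exp(-\delta_j^2w_{j-1}/12)=\exp(-2^j\varepsilon^2W/1536).\tag{1}$$

**Dependencies.** Let $j\le n$. The variables already fixed confine each target to an arc of length $2(w_1+\dots+w_j)\le3w_j$. Call a token of $a$ relevant to $(a,J)$ if this arc meets $\hat J$.

Every relevant token is certain to land within distance $3w_j$ of $\hat J$. That region is covered by arcs $\hat J'$ with $\sum|J'|=O(w_j)$. The current expectation of each $X_{a,J'}$ is at most $|J'|$, so there are $O(w_j)$ relevant tokens.

A token depends on at most two variables of scale $j$. A variable affects $O(mL_j)$ tokens, and a token is relevant to $O(w_j)$ pairs. Each requirement thus shares variables with $O(mL_jw_j^2)$ others.

For $j=n+1$, there are at most $K^2\le(2mL_{n+1})^2$ requirements in total. In both cases, the logarithm of the dependency bound is $O(j+\log W)$.

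Now $\varepsilon^2W\ge\Lambda\log(2/\varepsilon)$, while $\log W=O(\log\Lambda+\log(2/\varepsilon))$. For large $\Lambda$, (1) therefore lets us apply Lemma B.2 and fix scale $j$.

Finally, $L_j$ divides $L_{j+1}$, so all targets have a common denominator $O(K)$. The conditional expectations can thus be computed exactly, by convolution, in polynomial time. □

### A.3 Proof of Theorem 5.1

**Crossings.** We first show that the final draft satisfies $\mathrm{cr}_i(\tau_i)\le30$. Fix a player and a proper prefix $P$. The initial circuit crosses $P$ twice, and it is changed only inside blocks of level $\lambda_i$.

Consider such a block whose arms meet both $P$ and its complement. It contains one of the two initial crossings. Membership in $P$ changes at most twice along any sublist of its arms. A fold consists of two sublists and two joins, so it has at most six crossings. The two folds and the three moves at their ends give at most $15$ crossings. Moves that touch no such block keep their crossing status. This proves the bound of $30$.

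Blocks of level $h$ have length at most $\lceil\Lambda\log K\rceil$. By Lemma 3.2(a), a run without failure gives at most $30(\lceil\Lambda\log K\rceil+1)$ crossings. It remains to show that a run succeeds with probability at least $1/2$.

**Notation for one block.** Fix a block $J$ of level $\ell<h$, and put
$$D=|J|,\qquad\theta=|J^-|/D\in[1/3,1/2],\qquad\eta=\sqrt{(\log K)/D}.$$
Since $D\ge K/2^{\ell+1}$, we have
$$\eta\le6p_\ell/\sqrt\Lambda\le1.\tag{2}$$
For sets of arms $V$ and $U$, let $\kappa(V,U)=\min\{|V\cap U|,|V\setminus U|\}$. In the draft just before $J$ is processed, put $V_i=\tau_i(J)$ and define
$$u_i(U)=|\tau_i(J^-)\cap U|-\theta|V_i\cap U|,\qquad u(U)=\sum_{i\notin F}u_i(U),\qquad\mathrm{Cap}(U)=\sum_{i\in F}\kappa(V_i,U).$$
The function $u_i$ is additive, is supported on $V_i$, has total zero, and takes values in $[-1,1]$ on single arms. Hence $|u_i(U)|\le\kappa(V_i,U)$.

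Let $I_i=\sigma_i(J+r_i)$. This is a uniformly random cyclic interval of $D$ arms of $\sigma_i$, and it equals $V_i$ for a helper. Define the deterministic quantities
$$B_i(U)=\mathbb E\,\kappa(I_i,U),\qquad B(U)=\sum_{i=1}^KB_i(U).$$
Then $\mathbb E\,\mathrm{Cap}(U)=p_\ell B(U)$. A run continues after a failure, so all these objects are defined without conditioning on earlier success.

**The cut condition.** By Lemma A.2 and induction on the level, it suffices to prove for every block that
$$|u(U)|\le\mathrm{Cap}(U)/12\qquad\text{for all }U\subseteq\mathcal K.\tag{3}$$
This is trivial for $U\in\{\emptyset,\mathcal K\}$. All other sets have $D/2\le B(U)\le KD$ by Lemma A.3. Each therefore satisfies $B(U)\le b\le2B(U)$ for one of $O(\log K)$ values $b=2^kD/2$.

For each such $b$, take $\mathcal C_b$, $M_b$ and $z_b$ from Lemma A.4. Apply Lemma A.5 to every $U_0\in\mathcal C_b$, with $M=M_b$ and $z=z_b$. Apply it also to every single arm $a$, with $M=1$, $B(\{a\})=D$ and $z=4\log K$. With probability $1-O(K^{-3})$, we obtain simultaneously
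$$|u(U_0)|=O(b\eta)\quad(U_0\in\mathcal C_b),\qquad|u(\{a\})|=O(D\eta)\quad(a\in\mathcal K).$$
Every $U$ with $B(U)\le b$ differs from a member of $\mathcal C_b$ in $O(b/D)$ arms. Additivity gives $|u(U)|=O(b\eta)$.

Together with Lemma A.6, this shows that with probability $1-O(K^{-3})$ all sets $U$ satisfy
$$|u(U)|\le O(\eta)\,B(U),\qquad\mathrm{Cap}(U)\ge(p_\ell-O(\eta))\,B(U).$$
By (2), these bounds imply (3) when $\Lambda$ is large. Fewer than $K$ blocks are split, so a run fails with probability $O(K^{-2})$. This is below $1/2$ for large $\Lambda$, because $K\ge\Lambda\log K$. □

**Lemma A.2.** *If $J$ is balanced and (3) holds, then no failure occurs at $J$.*

*Proof.* Join each helper $i$ to each $a\in V_i$ by an undirected edge of capacity $1/12$. Any cut that separates the arms of $U$ from the other arms has capacity at least $\mathrm{Cap}(U)/12$. Since $u(\mathcal K)=0$, the max-flow min-cut theorem gives numbers $f_{ia}\in[-1/12,1/12]$ on these edges with
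$$\sum_af_{ia}=0,\qquad\sum_if_{ia}=-u(\{a\}).$$
On the same edges, put $y_{ia}=\theta+f_{ia}\in[1/4,7/12]$. Every arm lies in exactly $D$ of the sets $V_i$. Thus, for every helper $i$, every arm $a$, and every group $\Gamma$ of the list of helper $i$,
$$\sum_ay_{ia}=|J^-|,\qquad\sum_{i\in F}y_{ia}=|J^-|-\big|\{i\notin F:a\in\tau_i(J^-)\}\big|,\qquad1\le\sum_{a\in\Gamma}y_{ia}\le|\Gamma|-1.$$
With $0\le y_{ia}\le1$, these are the constraints of a flow from helpers through groups to arms, and all bounds are integers. A $0/1$ solution therefore exists and can be found in polynomial time. It describes even splits under which every arm occurs $|J^-|$ times in $J^-$, and hence $|J^+|$ times in $J^+$. □

For a set $U$, let $s_i(x)=\mathbf 1\{\sigma_i(x)\in U\}$ and $e_i(g)=\sum_{x\in\mathbb Z_K}|s_i(x)-s_i(x+g)|$.

**Lemma A.3.** *For $|g|\le20D$ we have $e_i(g)\le240KB_i(U)/D$. If $U\notin\{\emptyset,\mathcal K\}$, then $D/2\le B(U)\le KD$.*

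*Proof.* Let $1\le g\le D/2$. The list $I_i$ contains $D-g$ pairs of entries that are $g$ places apart. Each pair separated by $U$ contains an arm of the minority side, and each arm is in at most two pairs. Taking expectations gives $(D-g)e_i(g)/K\le2B_i(U)$, so $e_i(g)\le4KB_i(U)/D$.

The function $e_i$ is even and subadditive. Any $g$ with $|g|\le20D$ is a sum of at most $60$ integers of absolute value at most $D/2$. This proves the first claim. The second follows from $e_i(1)\ge2$ and $\kappa(I_i,U)\le D$. □

**Lemma A.4.** *For $b\ge D/2$, let $M_b=\min\{D,720b/D\}$. There is a deterministic family $\mathcal C_b$ of sets with $B\le721b$ such that:*

*(i) every $U$ with $B(U)\le b$ has $|U\triangle U_0|\le720b/D$ for some $U_0\in\mathcal C_b$;*

*(ii) if $B(U)\le b$ or $U\in\mathcal C_b$, then $\kappa(V,U)\le M_b$ whenever $|V|=D$;*

*(iii) $z_b=\log|\mathcal C_b|+4\log K$ satisfies $M_bz_b=O(b\eta^2)$.*

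*Proof.* Let $\mathcal C_b$ consist of the sets with $B\le721b$ that some reference circuit crosses at most $720b/D^2$ times.

(i) Choose $i$ with $B_i(U)\le b/K$, and let $\phi(x)=D^{-1}\sum_{g=0}^{D-1}s_i(x+g)$. By Lemma A.3,
$$\sum_x|\phi(x)-s_i(x)|\le\frac{240b}{D},\qquad\sum_x|\phi(x+1)-\phi(x)|=\frac{e_i(D)}{D}\le\frac{240b}{D^2}.$$
Take $U_0=\{\sigma_i(x):\phi(x)>t\}$ with $t$ uniform in $(0,1)$. The first sum is $\mathbb E|U\triangle U_0|$. The second is the expected number of times that $\sigma_i$ crosses $U_0$. By Markov's inequality, some $t$ makes both quantities at most three times the displayed bounds. Changing one arm changes $B$ by at most $D$, so $B(U_0)\le721b$.

(ii) If $b\ge D^2/360$, then $M_b=D$. Otherwise a member of $\mathcal C_b$ is crossed fewer than two times by some circuit, so $\mathcal C_b=\{\emptyset,\mathcal K\}$. The claim then follows from (i).

(iii) A set is determined by a player, the crossing locations, and one bit. Hence $z_b=O((1+b/D^2)\log K)$, and $M_bz_b=O((b/D)\log K)=O(b\eta^2)$. □

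**Lemma A.5.** *Fix $U$ and $M>0$ such that $\kappa(V,U)\le M$ whenever $|V|=D$. For every $z>0$, with probability at least $1-3e^{-z}$,*
$$|u(U)|=O\big(\sqrt{MB(U)z}+Mz\big).$$

*Proof.* Call player $i$ *early* if $\lambda_i<\ell$, and *late* if $\lambda_i>\ell$. Reveal the randomness in three stages:

1. all levels $\lambda_i$, and the offsets of the players who are not late;
2. the offsets of the late players, one at a time;
3. the random starts of the folds, one at a time, in the order in which they are drawn.

We show that the terms of $u(U)$ are martingale differences in this order. Each is bounded in absolute value by $M$.

For a late player, $u_i(U)$ is determined when $r_i$ is revealed. Each $\tau_i(t)$ is uniform on $\mathcal K$, so the conditional mean is zero. The conditional second moment is at most $MB_i(U)$.

For an early player, let $J'\supset J''\supseteq J$ be the blocks of levels $\lambda_i$ and $\lambda_i+1$ that contain $J$. Let $Y$ be the player's fold on $J''$. The list $Y$ is determined before its start is drawn. That draw determines $u_i(U)$, because this part of the circuit never changes again. Each $\tau_i(t)$ with $t\in J$ is conditionally uniform on $Y$, so the conditional mean is again zero.

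To bound its second moment, put $R=20D$ and
$$\nu_i(x)=\frac1{2R+1}\sum_{g=-R}^R|s_i(x)-s_i(x+g)|.$$
If $|x-x'|\le R$, the integer intervals of radius $R$ about $x$ and $x'$ share at least $R+1$ points. If moreover $s_i(x)\ne s_i(x')$, each shared point disagrees with one of them, so $\nu_i(x)+\nu_i(x')\ge1/2$.

Consecutive arms on one side of an even split are at most $10$ positions apart along $\sigma_i$. Neighbors in $Y$ are therefore at most $20$ apart, and any two arms of $V_i$ are at most $R$ apart. Pair each arm on the minority side of $V_i$ with a distinct arm on the majority side. This gives
$$\kappa(V_i,U)\le2\sum_{x:\,\sigma_i(x)\in V_i}\nu_i(x).$$
Each arm of $Y\subseteq\sigma_i(J'+r_i)$ lies in $V_i$ with conditional probability $D/|J''|\le3D/|J'|$. So the conditional second moment of $u_i(U)$ is at most $Mv_i$, where
$$v_i=\min\Big\{M,\ \frac{6D}{|J'|}\sum_{t\in J'}\nu_i(t+r_i)\Big\}.$$
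Set $v_i=0$ for players who are not early.

Although $Y$ depends on the other players, $v_i$ depends only on $(\lambda_i,r_i)$. The $v_i$ are thus independent and lie in $[0,M]$. By Lemma A.3, the average of $\nu_i$ over $\mathbb Z_K$ is at most $240B_i(U)/D$, so $\mathbb Ev_i\le1440B_i(U)$. Lemma B.1 gives $\sum_iv_i\le2880B(U)+Mz$ with probability at least $1-e^{-z}$.

On this event, the total conditional variance is at most $M(2881B(U)+Mz)$. Lemma B.3 completes the proof. □

**Lemma A.6.** *For $b\ge D/2$, with probability at least $1-K^{-4}$, every $U$ with $B(U)\le b$ satisfies $|\mathrm{Cap}(U)-p_\ell B(U)|=O(b\eta)$.*

*Proof.* Fix $U_0\in\mathcal C_b$, and let $\mathcal U$ be the family of sets with $B(U)\le b$ and $|U\triangle U_0|\le720b/D$. Assume that it is nonempty, fix $U_1\in\mathcal U$, and put
$$Q=\max_{U\in\mathcal U}|\mathrm{Cap}(U)-p_\ell B(U)|.$$
With $\xi_i=\mathbf 1\{\lambda_i=\ell\}$, we have $\mathrm{Cap}(U)=\sum_i\xi_i\kappa(I_i,U)$. The pairs $(\xi_i,I_i)$ are independent. For $U\in\mathcal U$, the summands lie in $[0,M_b]$ and their second moments sum to at most $M_bb$.

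Given these pairs, $\xi_i(\kappa(I_i,U)-\kappa(I_i,U_1))$ is a $1$-Lipschitz function of $|I_i\cap U|-|I_i\cap U_1|$ that vanishes at zero. Let $\zeta_i$ be independent uniform signs. Symmetrize, separate the term for $U_1$, and apply contraction (Lemma B.4(a) and (b)):
$$\begin{aligned}\mathbb EQ&\le2\sqrt{M_bb}+4\,\mathbb E\max_{U\in\mathcal U}\Big|\sum_i\zeta_i\big(|I_i\cap U|-|I_i\cap U_1|\big)\Big|\\&\le2\sqrt{M_bb}+4\cdot\frac{1440b}{D}\,\mathbb E\max_{a\in\mathcal K}\Big|\sum_i\zeta_i\mathbf 1\{a\in I_i\}\Big|.\end{aligned}$$
For each $a$, the last sum has independent centered terms that are bounded by $1$ and have total variance $D$. Lemma B.3, a union bound and integration of the tail bound the last expectation by $O(\sqrt{D\log K}+\log K)=O(D\eta)$. With Lemma A.4(iii), this gives $\mathbb EQ=O(b\eta)$.

By Lemma B.4(c), with probability at least $1-e^{-z_b}$,
$$Q\le2\,\mathbb EQ+O\big(\sqrt{M_bbz_b}+M_bz_b\big)=O(b\eta).$$
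Take a union bound over $U_0\in\mathcal C_b$ and use Lemma A.4(i). □

### A.4 Proof of Theorem 5.2

In phase $l=1,\dots,q$, all players follow their circuits and hold each arm for $n_l=\lceil T^{l/q}\rceil$ rounds. They then form confidence intervals of radius $\sqrt{6\log T/n_l}$ from that phase's samples. Exploration stops when, for every player, the interval of each of its $N$ empirically best arms is disjoint from all its other intervals. The players then move to the Gale–Shapley matching of the empirical preferences and stay there.

Phase $q$ alone would exhaust the horizon, so at most $q$ phases occur. By the triangle inequality, the final move costs at most $H_i$. Player $i$ thus spends at most $(q\alpha+1)H_i\le S_i$, and feasibility keeps it matched throughout.

We may assume that $K\le T$, since the regret is at most $T$. Some interval misses its mean with probability at most $2NKqT^{-3}$, which contributes at most $2q$ to the regret. Otherwise, stopping certifies each player's top $N$ arms in the correct order. Gale–Shapley uses no other arms, because rejections from $N$ arms would require $N$ other players. The final matching is therefore player-optimal.

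When all intervals are correct, the test succeeds as soon as $n_l>n_*=96\log T/\Delta^2$. If $T\le n_*$, the bound is trivial. Otherwise let $l$ be the first index with $T^{l/q}>n_*$. Since $T^{1/q}\ge2$, the number of exploration rounds is at most
$$K\sum_{k\le l}n_k\le4KT^{l/q}\le4KT^{1/q}n_*.\qquad\square$$

## B TECHNICAL LEMMAS

**Lemma B.1 (Chernoff–Bernstein bounds).** *Let $X$ be a sum of independent variables in $[0,M]$, with $\mathbb EX\le\mu$. For $0<\delta\le1$ and $z>0$,*
$$\mathbb P(X>\mathbb EX+\delta\mu)\le e^{-\delta^2\mu/(3M)},\qquad\mathbb P(X>2\mu+Mz)\le e^{-z}.$$

**Lemma B.2 (Moser & Tardos, 2010).** *Consider $s$ events determined by finitely many independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ others, where $d\ge1$ and $ep(d+1)\le1$. Then repeatedly resampling the variables of an event that occurs finds an outcome avoiding all the events. The expected number of resamplings is at most $s$.*

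**Lemma B.3 (Freedman, 1975).** *Let $X$ be a finite sum of martingale differences bounded in absolute value by $M$, and let $V$ be the sum of their conditional variances. For $v,z>0$,*
$$\mathbb P\big(|X|\ge2\sqrt{vz}+2Mz\ \text{ and }\ V\le v\big)\le2e^{-z}.$$

**Lemma B.4.** *Let $X_1,\dots,X_n$ be independent random functions from a finite set $\mathcal U$ to $[0,M]$. Put $Q=\max_U|\sum_i(X_i(U)-\mathbb EX_i(U))|$, and let $\zeta_i$ be independent uniform signs.*

*(a) (Symmetrization; Ledoux & Talagrand, 1991.) $\mathbb EQ\le2\,\mathbb E\max_U|\sum_i\zeta_iX_i(U)|$.*

*(b) (Contraction; ibid., Theorem 4.12.) For a finite set $\mathcal T\subset\mathbb R^n$ and $1$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$,*
$$\mathbb E\max_{t\in\mathcal T}\Big|\sum_i\zeta_i\psi_i(t_i)\Big|\le2\,\mathbb E\max_{t\in\mathcal T}\Big|\sum_i\zeta_it_i\Big|.$$

*(c) (Talagrand's inequality; Massart, 2000.) If $\sum_i\mathrm{Var}\,X_i(U)\le v$ for all $U$, then for an absolute constant $C$ and all $z>0$,*
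$$\mathbb P\big(Q>2\,\mathbb EQ+C(\sqrt{vz}+Mz)\big)\le e^{-z}.$$
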